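# Limits of Exploration Rewards: Tight Rates for κ-Explorer in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The κ-Explorer algorithm of Gu, Mitra and Javidi explores a Markov decision process (MDP) by repeatedly planning against a reward, the $\kappa$-th power of the ratio between a pair's complexity and the square root of its visit count. We determine how close any tuning of this method can come to the minimax allocation throughout the second half of a run of $t$ steps.

Our lower bounds allow the power to be replaced by any strictly increasing function, selected in each episode from a large library by a tuner that knows the MDP. With $M\le t^{2/3}$ episodes, the best worst-case relative gap is $\widetilde\Theta(M^{-1/2})$. For the original schedule this is $\widetilde\Theta(t^{-1/6})$. When planning uses the true model, the best gap over all predetermined schedules is $\widetilde\Theta(t^{-1/3})$. A tuned κ-Explorer attains both rates, while elementary policies of another kind attain $\widetilde{\mathcal O}(t^{-1/2})$ on our hard instances.

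## I. Introduction

A common way to explore an MDP is to reward under-sampled state–action pairs and pass that reward to a planner. When the reward is the gradient of a concave function of the visitation frequencies, this is the Frank–Wolfe method [3]–[5]. Gu, Mitra and Javidi [1] apply it to minimax model estimation. Their κ-Explorer comes within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of the minimax benchmark, up to an additive $\widetilde{\mathcal O}(t^{-1/3})$ whose constant is exponential in $1/\varepsilon$. Their Bayesian variant [2] has the same rate, and its experiments show that a very large $\kappa$ can hurt.

Faster rates are known for related problems. Cheung [6] obtains $t^{-1/2}$ for smooth concave objectives and $t^{-1/3}$ for nonsmooth ones. He also gives an example in which both frequent and infrequent switching are costly, and these costs balance at $t^{-1/2}$. Yu, Bae and Lee [7] reach $t^{-1/2}$ for constrained MDPs by augmenting the state. It is therefore natural to ask whether a better exponent, reward shape or schedule would accelerate κ-Explorer.

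Existing lower bounds leave this open, for two reasons. First, the zigzag bound for Frank–Wolfe [8] concerns a fixed objective, whereas a designer may change the surrogate at will. Second, the $\Omega(\varepsilon^{-2})$ oracle bounds of Klein and Young [9] and Lan [10], which are the closest earlier results, need dimension polynomial in $1/\varepsilon$. They cannot exclude a fast rate whose constant is polynomial in the size of the MDP. In low dimension, cutting-plane methods do have such a rate.

In this paper we prove lower bounds on MDPs of polylogarithmic size. The obstruction is that the visit counts must do two jobs: they are the allocation being evaluated, and they encode the dual prices that the planner needs. Long episodes disturb the prices, and short episodes waste time in transit. We also give a new analysis of κ-Explorer that is linear in $\kappa$, has no dependence on $1/\eta$ or on mixing times, and matches the lower bounds.

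## II. Problem Formulation

Consider a communicating MDP with $S$ states and $K$ state–action pairs. As in [6], action sets may depend on the state. A pair $i$ has state $s_i$ and transition row $P_i$. We identify a state that has one action with its pair. The diameter is the largest optimal expected travel time between two states.

Let $\mathcal D^{(p)}$ be the polytope of stationary occupancy measures of a kernel $p$, and let $\mathcal D^{(p)}_\eta$ be the subset on which all $d_i\ge2\eta$. Following [1], put
$$
c_i=\sum_{s}\sqrt{P_i(s)(1-P_i(s))},\qquad V(\mathbf d)=\max_i\frac{c_i}{\sqrt{d_i}},\qquad V^\star=\min_{\mathbf d\in\mathcal D^{(P)}}V(\mathbf d).
$$
Let $d_{\min}$ be the smallest coordinate of any minimizer. The class $\mathcal M_n$ consists of the MDPs with $K\le n$, diameter at most $n$, all $c_i>0$, and $V^\star\ge1$.

Write $T_i(u)$ for the visit count after $u$ steps, and $\widehat{\mathbf d}(u)=T(u)/u$. Episode $m$ starts at time $t_m$ and has length $\tau_m$. The guarantee in [1] applies at every sufficiently late episode boundary. Accordingly, we call the boundaries in $[t/2,t]$ *checkpoints* and study the *sustained gap*
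$$
\Gamma_t=\max_{t/2\le t_m\le t}\frac{V(\widehat{\mathbf d}(t_m))}{V^\star}-1 .
$$

We use the estimates of [1] at confidence level $1/t$. With $\ell_u=\log(\pi^2Ku^2t/3)$, set
$$
e_i(u)=S\sqrt{\frac{2(\log (2S)+\ell_u)}{T_i(u)}},\qquad b_i(u)=\sqrt{\frac{2(S\log2+\ell_u)}{T_i(u)}} .
$$
Let $\widehat c_i$ be the plug-in estimate of $c_i$, and let $\widehat c_i^+=\min\{\sqrt{S-1},\widehat c_i+e_i\}$. The set $\mathcal B_u$ contains the kernels whose rows are within $\ell_1$ distance $b_i(u)$ of the empirical rows. By [1, Lemma 2 and Appendix B], with probability at least $1-1/t$,
$$
P\in\mathcal B_u\quad\text{and}\quad c_i\le\widehat c_i^+(u)\le c_i+2e_i(u)\qquad\text{for all }i,u. \tag{1}
$$

## III. Reward Schemes: Model and Main Results

### A. Reward Schemes

A *library* is a set $\mathcal G$ of at most $t^{(\log t)/20}$ strictly increasing functions $[0,\infty)\to\mathbb R$, fixed before the MDP is chosen. No continuity or convexity is required.

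A *reward scheme* uses episodes of length at most $t/100$. Its actions before the first checkpoint are arbitrary. At each checkpoint it does the following.

1. Choose $g\in\mathcal G$ and $0<\eta\le\max\{d_{\min}/2,1/t\}$.
2. Set $r_i=g(\widetilde c_i/\sqrt{T_i})$.
3. Take a vertex $\boldsymbol\psi$ of $\mathcal D_\eta^{(\widetilde p)}$ that maximizes $\langle r,\mathbf d\rangle$.
4. Run the policy $\pi(a\mid s)\propto\psi_{s,a}$ for one episode.

The inputs are *exact* if $\widetilde c=c$ and $\widetilde p=P$. They are *empirical* if $\widetilde p\in\mathcal B_{t_m}$ and $\widetilde c$ is, throughout the run, either $\widehat c^+$ or its running minimum. If a count is zero at a checkpoint, then $\Gamma_t=\infty$ regardless of what follows.

The choices of $g$, $\eta$, $\widetilde p$ and the episode lengths may depend on the history and on the true $P$. For example, κ-Explorer with a vertex solver is a reward scheme, even if an integer $\kappa\le t$ is chosen afresh in every episode.

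### B. Main Theorems

In the two lower bounds, $t$ is sufficiently large and $n=\mathcal O(\log^6t)$.

**Theorem 1.** *For every library and every $M\le t^{2/3}$, there is an MDP in $\mathcal M_n$ on which every reward scheme with at most $M$ episodes, using exact or empirical inputs, satisfies*
$$
\Gamma_t>\frac{1}{\sqrt M\,\log^{13}t}
$$
*with probability $1-\mathcal O(1/t)$. In this MDP all $c_i\in[1/2,1]$, $d_{\min}=\Omega(\log^{-6}t)$, and every stationary policy mixes in $\mathcal O(1)$ steps.*

**Theorem 2.** *For every library and every predetermined episode schedule, with any number of episodes, there is an MDP in $\mathcal M_n$ on which every reward scheme with that schedule and exact inputs satisfies*
$$
\Gamma_t>\frac{1}{t^{1/3}\log^{13}t}
$$
*with probability $1-\mathcal O(1/t)$.*

For the upper bound, run κ-Explorer with $g(x)=x^\kappa$, $\kappa\ge4$, and any $\eta\in(0,1/t]$. Use either exact inputs, or the running minimum of $\widehat c^+$ together with the joint maximization over $(\widetilde p,\mathbf d)$ from [1]. Precede the run by a warm-up of $t_0$ steps that visits each pair $Cn^2(n+\log t)$ times. Throughout, $C$ denotes a large absolute constant and $Q$ a fixed polynomial in $n$ and $\log t$. Both may change from line to line.

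**Theorem 3.** *Let the MDP belong to $\mathcal M_n$, for any $n$. Suppose that this version of κ-Explorer uses at most $M$ episodes, each of length at most $\bar\tau$. Then, with probability $1-\mathcal O(1/t)$,*
$$
\Gamma_t\le\frac{C\log t}{\kappa}+Q\,\frac{\kappa\bar\tau+M+t_0+\sqrt t}{t},
$$
*whenever the right side is at most one.*

The warm-up has negligible cost. The algorithm of [11] collects $B$ prescribed samples in an unknown MDP with diameter $D$ and $A$ actions in $\widetilde{\mathcal O}(BD+D^{3/2}S^2A)$ steps with high probability. Hence we may take $t_0\le Q$.

The theorems give the following rates, up to factors polynomial in $n$ and $\log t$.

| Schedule | Optimal sustained gap | Attained with |
|---|---|---|
| $\tau_m=\tau_1m^2$, as in [1] | $t^{-1/6}$ | $\kappa\asymp t^{1/6}$ |
| At most $M\le t^{2/3}$ episodes | $M^{-1/2}$ | $\kappa\asymp\sqrt M$, $\tau_m\asymp t/M$ |
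| Any predetermined schedule, exact inputs | $t^{-1/3}$ | $\kappa\asymp\tau_m\asymp t^{1/3}$ |

For the schedule of [1], Theorem 3 gives $\Gamma_t\le\varepsilon+Q\varepsilon^{-1}t^{-1/3}$. Theorem 1 shows that neither exponent in the second term can be improved while the other is kept. Otherwise, optimizing over $\varepsilon$ would beat $t^{-1/6}$.

## IV. Theoretical Analysis

We construct one MDP that penalizes long episodes and one that penalizes short episodes. We then analyze κ-Explorer.

### A. Long Episodes

Set $k=\lceil\log^2t\rceil$, fix $k^{-6}t^{-1/3}\le\varepsilon\le k^{-6}$, and define
$$
\delta=k^3\varepsilon,\qquad w=k^5\varepsilon^2t,\qquad \tau_0=k^5w .
$$
Call an episode *long* if it lies within $[t/2,t]$ and has length at least $\tau_0$.

Given prices $\lambda_1,\dots,\lambda_k$, call $X\in[1,t]^k$ *calibrated* if $\max_jX_j-\min_jX_j\le\varepsilon t$ and there are $g\in\mathcal G$, $\mu\in\mathbb R$ and $\theta>0$ such that
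$$
|g(X_j^{-1/2})-\mu-\lambda_j\theta|\le3\delta\theta\qquad(1\le j\le k). \tag{2}
$$
Thus a calibrated vector of counts is nearly balanced, and its rewards reproduce the prices. The next lemma gives a direction of motion that destroys calibration for every shape in the library.

**Lemma 1.** *There are $\lambda_j\in[\frac{2j}{2k+2},\frac{2j+1}{2k+2}]$ and $y\in\{\pm1\}^k$ for which no calibrated $X,X'$ and real $\gamma$ satisfy*
$$
y_j(X'_j-X_j-\gamma)\ge w\qquad\text{for all }j. \tag{3}
$$

The proof is in Appendix A. Fix these $\lambda$ and $y$.

The *hub MDP* has a hub $o$ and leaves $0,1,\dots,k,z,z'$. Each leaf has one action, which moves to $o$ or $z$ with equal probability. Write $\mathbf 1_s$ for the point mass at $s$. Put $\beta=k^{-3}$, $\alpha=\beta/8$, and
$$
v_j=\mathbf 1_j-\lambda_j\mathbf 1_0-(1-\lambda_j)\mathbf 1_z,\qquad
q=\beta\sum_{j=0}^k\mathbf 1_j+\tfrac18\mathbf 1_{z'}+\big(\tfrac78-(k+1)\beta\big)\mathbf 1_z .
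$$
The hub has two *efficient* actions $\pm$ and $2k$ *corrective* actions $(j,\pm)$, with rows
$$
P_\pm=q\pm\frac{\alpha}{2k}\sum_{j=1}^ky_jv_j+\alpha\delta(\mathbf 1_0-\mathbf 1_z),\qquad
P_{j,\pm}=q\pm\alpha v_j+\tfrac18(\mathbf 1_{z'}-\mathbf 1_z).
$$

A near-minimax trajectory must mostly use efficient actions. The planner selects one only when the counts are calibrated. Playing it then moves the counts in direction $\pm y$ and destroys calibration.

**Proposition 1.** *On the hub MDP, outside an event of probability $\mathcal O(1/t)$, a reward scheme with $\Gamma_t\le\varepsilon$ spends at most $t/50$ steps in long episodes.*

Appendix B proves this, along with the properties of the MDP listed in Theorem 1.

*Proof of Theorem 1.* Take $\varepsilon=k^{-6}M^{-1/2}$. The episodes within $[t/2,t]$ cover at least $0.48t$ steps. Those that are not long cover at most $M\tau_0=t/k^2$ steps. Proposition 1 therefore gives $\Gamma_t>\varepsilon$. ∎

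### B. Short Episodes

The *bridge MDP* adapts the switching example of [6]. It has two gates, each with two side states. At a gate, the action *loop* moves to a uniformly random side state of that gate, and the action *cross* moves to the other gate. A side state returns to its gate. So that all complexities are positive, crossing and returning fail with a tiny probability $\zeta$, leaving the state unchanged.

**Proposition 2.** *Let $\varepsilon=k^{-6}t^{-1/3}$, and let $\zeta$ be sufficiently small in terms of $t$ and $\mathcal G$. On the bridge MDP, a reward scheme with exact inputs that spends at most $t/50$ steps in long episodes has $\Gamma_t>\varepsilon$ with probability $1-\mathcal O(1/t)$.*

The proof is in Appendix C.

*Proof of Theorem 2.* Take $\varepsilon=k^{-6}t^{-1/3}$. If the schedule spends more than $t/50$ steps in long episodes, use the hub MDP and Proposition 1. Otherwise use the bridge MDP and Proposition 2. ∎

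### C. Convergence Analysis

As $\eta\to0$, the planned policy can mix arbitrarily slowly. Its bias function nevertheless remains bounded. Write $\operatorname{sp}(h)=\max h-\min h$ and $p_ih=\sum_sp_i(s)h(s)$.

**Lemma 2.** *Let $P\in\mathcal M_n$, $\max_i\|p_i-P_i\|_1\le1/n$, $r\ge0$, and $0<\eta\le1/(12n^2)$. Let $\boldsymbol\psi$ maximize $\langle r,\mathbf d\rangle$ over $\mathcal D_\eta^{(p)}$, with value $\rho$ and policy $\pi$. Then $\max_ir_i\le6n\rho$, and there is a function $H$ with $\operatorname{sp}(H)\le52n^4\rho$ such that*
$$
\sum_a\pi(a\mid s)(r_{s,a}+p_{s,a}H)=\rho+H(s)\qquad\text{for all }s.
$$

The proof is in Appendix D. Theorem 3 follows by tracking a soft minimum of the quantities $T_i/\widetilde c_i^2$. This potential is homogeneous of degree one in the counts, which avoids constants exponential in $\kappa$. The details are in Appendix E.

## V. Discussion and Conclusion

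### A. Other Rewards and Other Policies

With exact inputs, Theorem 1 also holds for libraries of rewards $r_i=F(c_i,T_i)$ that are nondecreasing in $c_i$ and strictly decreasing in $T_i$; see the end of Appendix B. This includes the gradient of the log-sum-exp objective in [5], up to a common positive factor.

The barrier belongs to the method. On the hub MDP, the stationary policy of a minimax allocation has $\Gamma_t=\widetilde{\mathcal O}(t^{-1/2})$ by Azuma's inequality. On the bridge MDP, crossing every $\Theta(\sqrt t)$ steps at regular intervals gives $\mathcal O(t^{-1/2})$. These policies use no more knowledge than our tuner has.

### B. Conclusion

Power rewards attain the best exponents available to reward schemes: $1/6$ with the original schedule and, for exact inputs, $1/3$ with the best predetermined one.

The lower bounds are worst-case statements, with an MDP that depends on $t$. They concern $V$ over a range of times, so they do not settle the $U_\kappa$ gap of [1] at fixed $\kappa$, or performance at one known deadline. We have not extended Theorem 2 to empirical inputs or adaptive schedules. Theorem 1 covers both.

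## Appendix A. Proof of Lemma 1

Draw the $\lambda_j$ independently and uniformly from their intervals. Use the grid $\{w,2w,\dots\}\cap[1,t]$, noting that $1\le w\le\varepsilon t$.

For a calibrated $X$, fix $(g,\mu,\theta)$ satisfying (2). The function $f(x)=g(x^{-1/2})$ is strictly decreasing. Let $J_j$ be the number of grid points $x$ with $f(x)\ge\mu+\lambda_j\theta$. Call $j$ *exceptional* if $J_j\ne\lfloor X_j/w\rfloor$.

**Few coordinates are exceptional.** If $j$ is exceptional, some grid point $x_j$ within distance $w$ of $X_j$ has $f(x_j)$ between $f(X_j)$ and $\mu+\lambda_j\theta$. Hence $F_j=(f(x_j)-\mu)/\theta$ is within $3\delta$ of $\lambda_j$.

Let $j'<j<j''$ be exceptional, and write $\lambda_j=(1-a)\lambda_{j'}+a\lambda_{j''}$ with $a\in[0,1]$. Then
$$
|F_j-(1-a)F_{j'}-aF_{j''}|\le6\delta,\qquad F_{j''}-F_{j'}\ge\tfrac12(\lambda_{j''}-\lambda_{j'}).
$$
The second inequality uses $\delta\le k^{-3}$ and $\lambda_{j''}-\lambda_{j'}\ge1/(2k+2)$. It follows that
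$$
\left|\lambda_j-\lambda_{j'}-(\lambda_{j''}-\lambda_{j'})\frac{f(x_j)-f(x_{j'})}{f(x_{j''})-f(x_{j'})}\right|\le12\delta. \tag{4}
$$

Fix $g,j',j'',x_{j'},x_{j''}$ and condition on $\lambda_{j'},\lambda_{j''}$. Since $|x_j-x_{j'}|\le\varepsilon t+2w$, there are $\mathcal O(\varepsilon t/w)$ candidates for $x_j$. Thus (4) confines $\lambda_j$ to a fixed set of measure $\mathcal O(\delta\varepsilon t/w)=\mathcal O(k^{-2})$. This has probability $\mathcal O(1/k)$, independently over $j$.

Take $j'$ and $j''$ to be the smallest and largest exceptional indices. The probability that some calibrated vector has more than $k/10$ exceptional coordinates is then at most
$$
|\mathcal G|\,k^2t^2\,2^k(C/k)^{k/10-2}=o(1).
$$
Fix $\lambda$ for which this does not happen.

**Few directions are possible.** For fixed $g$, the vector $J$ is determined by the position of $(\mu,\theta)$ relative to at most $kt$ lines in the plane. Over the whole library, $J$ therefore takes $\mathcal O(|\mathcal G|k^2t^2)$ values.

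Suppose that (3) holds, and let $J,J'$ correspond to $X,X'$. At least $4k/5$ coordinates are exceptional for neither vector. On these coordinates,
$$
|J'_j-J_j-(X'_j-X_j)/w|<1,\qquad\text{so}\qquad y_j(J'_j-J_j-\gamma/w)>0 .
$$
Hence $y$ agrees in at least $4k/5$ places with a sign vector obtained by thresholding $J'-J$. There are $\mathcal O(|\mathcal G|^2k^5t^4)\le e^{k/10+o(k)}$ such vectors. By Hoeffding's inequality, a uniformly random $y$ agrees this often with a given one with probability at most $e^{-0.18k}$. Some $y$ therefore avoids them all. ∎

## Appendix B. Proof of Proposition 1

**Step 1: The benchmark.** Every leaf has complexity one. The leaves $0,\dots,k$ contribute $\mathcal O(k\sqrt\beta)=o(1)$ to the complexity of a hub action. Therefore
$$
c_\pm^2=\tfrac7{16}+o(1),\qquad c_{j,\pm}^2=\tfrac34+o(1).
$$
Every row gives $z$ probability at least $1/2$, so all stationary policies mix in constant time. Every hub row gives each leaf probability at least $7\beta/8$, so the diameter is $\mathcal O(k^3)$. The stationary mass of the hub is always $1/3$.

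Put $\lambda_0=1$, $\Lambda=\sum_{j=0}^k\lambda_j\in[k/2,k+1]$, and $\bar\beta=\beta+\alpha\delta/\Lambda$. Each hub action $a$ satisfies
$$
\sum_{j=0}^k\lambda_jP_a(j)=\Lambda\bar\beta-\alpha\delta\,\mathbb I\{a\text{ is corrective}\}. \tag{5}
$$
We claim that
$$
\bar\beta-\varepsilon\beta\le3/(V^\star)^2\le\bar\beta. \tag{6}
$$
The upper bound follows from (5).

For the lower bound, play each $(j,-)$ with probability $\beta$ and each $(j,+)$ with probability $\beta+x$. Split the remaining probability $1-\sigma$ equally between the efficient actions, where $\sigma=2k\beta+kx$. Choose $x$ to solve $x=\delta(1-\sigma)/\Lambda$, so that $\sigma\le3k^{-2}$. Each of the leaves $0,\dots,k$ then receives probability
$$
\beta+\alpha x=\bar\beta-\alpha\delta\sigma/\Lambda\ge\bar\beta-\varepsilon\beta .
$$
Every other pair has $3d_i/c_i^2>\bar\beta$. This proves (6).

In particular, $V^\star\ge1$ and $d_{\min}\ge\min_ic_i^2/(V^\star)^2=\Omega(\beta)$. We also need
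$$
d_{\min}\le(\tfrac34+o(1))\beta/3. \tag{7}
$$
To see this, start from a minimizer. Move equal masses from $(1,+)$ and $(1,-)$ to the two efficient actions, until one of the former has $d_i=c_i^2/(V^\star)^2$. No leaf among $0,\dots,k$ loses mass, and $z,z'$ keep mass at least $1/24$. The result is still a minimizer, which proves (7).

**Step 2: Concentration.** Azuma's inequality and a union bound give the following event with probability $1-\mathcal O(1/t)$. On every interval of length $L$, each count of visits, actions or transitions is within $\widetilde{\mathcal O}(\sqrt L)$ of the sum of its one-step conditional probabilities. In particular, the interval contains $L/3+\widetilde{\mathcal O}(\sqrt L)$ hub visits.

Work on this event and on (1), and assume $\Gamma_t\le\varepsilon$. Every pair then has $\Omega(\beta t)$ visits at the first checkpoint. Put $\xi=t^{-2/5}$, so that $\xi=o(\varepsilon)$. From the first checkpoint on,
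$$
\|\widetilde p_i-P_i\|_1\le\xi,\qquad|\widetilde c_i-c_i|\le\xi .
$$

Define $X_i=T_i/\widetilde c_i^2$, so that $r_i=g(X_i^{-1/2})$. For a leaf $j$,
$$
X_j-T_j=\mathcal O(\xi t),\quad\text{and }X_j-T_j\text{ changes by }\mathcal O(\xi)\text{ per step}. \tag{8}
$$
This is trivial for exact inputs. For empirical inputs, $\widehat c_j=\sqrt{1-(W/T_j)^2}$, where $W=\widetilde{\mathcal O}(\sqrt t)$ is the difference between the two outcome counts. Both $\widehat c_j$ and $e_j$ therefore change by $\widetilde{\mathcal O}(t^{-3/2})$ per step. Taking a running minimum does not increase these changes, and (8) follows.

**Step 3: Counts at a checkpoint $u$.** By (6) and $\Gamma_t\le\varepsilon$,
$$
T_j(u)\ge\underline T:=(\bar\beta-4\varepsilon\beta)u/3\qquad(0\le j\le k).
$$
Let $N(u)$ count the corrective plays. Summing (5) over hub visits gives
$$
\sum_{j=0}^k\lambda_j(T_j(u)-\underline T)+\alpha\delta N(u)\le\tfrac43\Lambda\varepsilon\beta t+\widetilde{\mathcal O}(\sqrt t)\le2k\varepsilon\beta t .
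$$
All terms on the left are nonnegative, and $\lambda_j\ge1/(k+1)$. Hence
$$
N(u)\le16t/k^2,\qquad T_j(u)-\underline T=\mathcal O(\varepsilon t/k). \tag{9}
$$
By (8), the vector $(X_1,\dots,X_k)$ lies in $[1,t]^k$ and has spread at most $\varepsilon t$.

Counting arrivals at leaf $1$ gives
$$
T_1=\frac{\beta u}3+\frac{\alpha y_1}{2k}(T_+-T_-)+\mathcal O(\alpha N(u))+\widetilde{\mathcal O}(\sqrt t).
$$
With (9), this yields $|T_+-T_-|=\mathcal O(t/k)$, so $T_\pm\sim u/6$. Consequently
$$
X_z\sim5u/8,\qquad X_\pm\sim8u/21,\qquad X_{z'}\sim u/24,
$$
and all other $X_i$ are $o(u)$. Thus $r_z<r_\pm<r_{z'}$, and every remaining reward exceeds $r_{z'}$.

**Step 4: The planner.** Only the hub offers a choice. Hence $\mathcal D^{(\widetilde p)}$ is a simplex whose vertices $\mathbf d^a$ correspond to always playing $a$.

Under $P$, an excursion from the hub has expected count vector $\mathbf 1_a+P_a+\mathbf 1_z$, of total mass three. Under $\widetilde p$ this changes by $\mathcal O(\xi)$ in $\ell_1$, because each leaf returns to the hub with probability at least $1/2-\xi$. Therefore
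$$
3\langle r,\mathbf d^a\rangle=r_a+\langle P_a,r\rangle+r_z+\mathcal O(\xi\operatorname{sp}(r)). \tag{10}
$$

Throughout the simplex, every leaf has mass at least $(7/8-o(1))\beta/3$. By (7), its floor constraint is slack. A vertex of $\mathcal D_\eta^{(\widetilde p)}$ thus gives mass $2\eta$ to all hub actions except one. This *selected* action maximizes $\langle r,\mathbf d^a\rangle$. The other actions are played with equal probabilities, totaling $\mathcal O(k\beta)$.

Suppose that the efficient action $\sigma\in\{+,-\}$ is selected. Put $\theta=r_0-r_z>0$ and $Z=\max_j|\langle v_j,r\rangle|$. Compare $\sigma$ with $(j,\pm)$ in (10), and discard the nonnegative term $(r_{z'}-r_z)/8$:
$$
(r_{j,\pm}-r_\sigma)\pm\alpha\langle v_j,r\rangle\le\tfrac12\alpha Z+\alpha\delta\theta+\mathcal O(\xi\operatorname{sp}(r)).
$$
Since $r_{j,\pm}\ge r_\sigma$, this implies
$$
Z\le2\delta\theta+\mathcal O(\xi\operatorname{sp}(r)/\alpha),\qquad
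r_{j,\pm}-r_\sigma\le\tfrac32\alpha Z+\alpha\delta\theta+\mathcal O(\xi\operatorname{sp}(r)).
$$
The ordering in Step 3 gives $\operatorname{sp}(r)\le\theta+Z+\max_{j,\pm}(r_{j,\pm}-r_\sigma)$. As $\xi/\alpha=o(\delta)$, we obtain first $\operatorname{sp}(r)\le2\theta$ and then $Z\le3\delta\theta$.

Now $\langle v_j,r\rangle=r_j-r_z-\lambda_j\theta$, so (2) holds with $\mu=r_z$. Thus $(X_1,\dots,X_k)$ is calibrated whenever an efficient action is selected.

**Step 5: Long episodes.** Suppose that a long episode starts at $u$, has length $\tau$, and selects the efficient action $\sigma$. Let $u'$ be the next checkpoint at which an efficient action is selected, if there is one. We claim that $u'-u-\tau>\tau/(8k)$.

During the episode, a hub visit leads to leaf $j\ge1$ with probability $\beta+(1-o(1))\sigma y_j\alpha/(2k)$, because the corrective contributions cancel. At any other time this probability is within $\alpha$ of $\beta$. Let $\gamma$ be $\beta$ times the number of hub visits between $u$ and $u'$. If the claim failed, Step 2 would give, for every $1\le j\le k$,
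$$
\sigma y_j\big(X_j(u')-X_j(u)-\gamma\big)\ge(1-o(1))\frac{\alpha\tau}{6k}-\frac{\alpha\tau}{8k}-\widetilde{\mathcal O}(\sqrt\tau)-\mathcal O(\xi\tau)\ge\frac{\alpha\tau}{30k}\ge w .
$$
Both vectors are calibrated. After exchanging them if $\sigma$ is negative, this contradicts Lemma 1.

With at most one exception, each long efficient episode is therefore followed by its own run of corrective episodes, longer than $\tau/(8k)$. In any such run, and in any long corrective episode, at least a quarter of the steps are corrective plays. By (9), the total length of the long episodes is at most
$$
(32k+4)\frac{16t}{k^2}+\frac t{100}\le\frac t{50}.\qquad∎
$$

**Rewards $F(c_i,T_i)$ with exact inputs.** Here $\xi=0$, so no bound on $\operatorname{sp}(r)$ is needed. Step 4 then uses only $r_{j,\pm}\ge r_\pm$, $r_{z'}\ge r_z$ and $r_0>r_z$. These hold because all leaves have complexity one, while corrective actions have larger complexity and smaller counts than efficient actions. Lemma 1 applies with $f=F(1,\cdot)$.

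## Appendix C. Proof of Proposition 2

The bridge MDP belongs to $\mathcal M_8$ and has $(V^\star)^2=4+\mathcal O(\zeta)$. Its occupancy polytope is a triangle. The vertices correspond to looping on the left, looping on the right, and crossing repeatedly.

Let $T_L,T_R$ be the two loop counts and $r_L,r_R$ their rewards. As $\zeta\to0$, the average rewards of the three vertices tend to
$$
\tfrac12(r_L+g(0+)),\qquad\tfrac12(r_R+g(0+)),\qquad g(0+).
$$
The convergence is uniform over the finite library and over counts in $\{1,\dots,t\}$. We can therefore choose $\zeta\le t^{-3}$ so that the planner always selects a side with minimal loop count.

At the resulting vertex of $\mathcal D_\eta^{(P)}$, the unselected gate has crossing mass $2\eta$ and loop mass $4\eta(1-\zeta)$. The policy crosses from that gate with probability at least $1/3$.

With probability at least $1-t^{-2}$, no move fails. Suppose that $\Gamma_t\le\varepsilon$, and let $N$ count the crossings. At a checkpoint $u$,
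$$
u=2T_L+2T_R+N+\mathcal O(1),\qquad T_L,T_R\ge(1-2\varepsilon)u/4-\mathcal O(1).
$$
Thus $N\le3\varepsilon t$ and $|T_L-T_R|\le3\varepsilon t$.

Between the first and last checkpoints there are at least $0.24t-o(t)$ loop plays. Each changes $|T_L-T_R|$ by one, and the net change is $o(t)$. So at least $0.11t$ of them increase it. We divide these plays into three groups.

- At most $t/50$ occur in long episodes.
- At most $2N+\widetilde{\mathcal O}(\sqrt t)=o(t)$ occur at the unselected gate, with probability $1-\mathcal O(1/t)$ by Azuma's inequality.
- The rest occur at the selected gate in an episode shorter than $\tau_0$. That side was not ahead when the episode began, so its lead after the play lies in $[1,\tau_0]$. Between two crossings, the lead of the current side only grows. This group therefore has at most $(N+1)\tau_0$ members.

Since $(N+1)\tau_0=\mathcal O(k^{10}\varepsilon^3t^2)=\mathcal O(t/k^8)$, the groups contain fewer than $0.11t$ plays in total. This is a contradiction. ∎

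## Appendix D. Proof of Lemma 2

For any function $h$, travel optimally from its minimizer to its maximizer. Optional stopping gives $\operatorname{sp}(h)\le n\max_i(P_ih-h(s_i))$. Since $|(P_i-p_i)h|\le\operatorname{sp}(h)/(2n)$,
$$
\operatorname{sp}(h)\le2n\max_i(p_ih-h(s_i)). \tag{11}
$$

Linear programming duality provides $\gamma$, $h$ and $\Delta\ge0$ with
$$
r_i+p_ih-h(s_i)=\gamma-\Delta_i,\qquad\gamma-\rho=\sum_i\psi_i\Delta_i=2\eta\sum_i\Delta_i .
$$
By (11), $\operatorname{sp}(h)\le2n\gamma$, so $r_i+\Delta_i\le3n\gamma$. Hence $\gamma-\rho\le6\eta n^2\gamma\le\gamma/2$. We conclude that
$$
\max_ir_i\le6n\rho,\qquad\operatorname{sp}(h)\le4n\rho,\qquad\sum_i\Delta_i\le6n^2\rho .
$$

The policy $\pi$ uses every action. Applying (11) to the indicator of the complement of a closed set shows that its chain $p^\pi$ is irreducible. Write $\Delta^\pi(s)=\sum_a\pi(a\mid s)\Delta_{s,a}$, and solve the Poisson equation
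$$
\phi-p^\pi\phi=(\gamma-\rho)-\Delta^\pi,\qquad\min\phi=0 .
$$
By stationarity,
$$
\frac12\sum_{i,s}\psi_ip_i(s)(\phi(s)-\phi(s_i))^2=\sum_i\psi_i\,\phi(s_i)\,(\phi-p^\pi\phi)(s_i)\le12\eta n^2\rho\operatorname{sp}(\phi).
$$
By $\psi_i\ge2\eta$, Jensen's inequality and (11), the left side is at least $\eta\operatorname{sp}(\phi)^2/(4n^2)$. The factor $\eta$ cancels, leaving $\operatorname{sp}(\phi)\le48n^4\rho$. Take $H=h+\phi$. ∎

## Appendix E. Proof of Theorem 3

Work on (1). We may assume $t\ge Cn^2$ and $\kappa\ge C\log t$. After the warm-up, $2b_i\le1/n$, so Lemma 2 applies in every episode.

**The planned reward.** Put $\omega_i=\widetilde c_i^2$. This is nonincreasing in time and lies in $[c_i^2,n]$. Let
$$
\Phi(\omega)=\min_{\mathbf d\in\mathcal D^{(P)}}\max_i\omega_i/d_i .
$$
Equivalently, $\Phi(\omega)$ is the least total mass of an unnormalized occupancy measure that dominates $\omega$.

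For each pair, consider the cycle that plays it and returns to its state optimally. Averaging the occupancies of these cycles gives $\mathbf d^\circ$ with all coordinates at least $1/(2n^2)$. Hence
$$
(V^\star)^2\le\Phi(\omega)\le\min\Big\{2n^3,\ (V^\star)^2+2n^2\max_i(\omega_i-c_i^2)\Big\}. \tag{12}
$$
Write $\Phi_m=\Phi(\omega(t_m))$. Mixing its optimizer with weight $4\eta n^2$ of $\mathbf d^\circ$ gives a point of $\mathcal D_\eta^{(P)}$. The planner's value therefore satisfies
$$
\rho_m\ge(1-4\eta n^2)\langle r,\omega\rangle/\Phi_m. \tag{13}
$$

**The collected reward.** This step uses the regret decomposition of [12]. Let $\nu_{m,i}$ count the plays of $i$ in episode $m$. Divide the identity in Lemma 2 by $\rho_m$ and sum it along any block of consecutive episodes. Three errors arise:

- The bias telescopes within each episode, at total cost $QM$.
- The martingale terms cost $Q\sqrt t$, simultaneously for all blocks with probability $1-\mathcal O(1/t)$.
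- Replacing $\widetilde p$ by $P$ costs $Q\sum_{m,i}\nu_{m,i}/\sqrt{T_i(t_m)}\le Q(\bar\tau+\sqrt t)$.

For the last bound, fix $i$. Episodes that start with $T_i<\bar\tau$ contribute at most $2\bar\tau$. Later episodes at most double $T_i$ and contribute at most $3\sqrt t$.

Set $\chi=\kappa/2$, so that $r_i=(\omega_i/T_i)^\chi$. Define
$$
G_m=\sum_i\frac{r_i(t_m)}{\rho_m}\,\nu_{m,i}\Big(1+\frac{\nu_{m,i}}{T_i(t_m)}\Big)^{-\chi}\ge0 .
$$
We have $r_i/\rho_m\le6n$ and $1-(1+x)^{-\chi}\le\chi\log(1+x)$. The logarithms telescope, so the last factor in $G_m$ costs at most $6n^2\chi\bar\tau\log t$ in total. Every block of total length $L$ thus satisfies
$$
\sum_mG_m\ge L-E,\qquad E=Q(\kappa\bar\tau+M+\sqrt t). \tag{14}
$$

**The potential.** Let
$$
Y=\Big(\sum_i\omega_i^\chi T_i^{1-\chi}\Big)^{-1/(\chi-1)} .
$$
It increases with $T$ and decreases with $\omega$, and $\partial Y/\partial T_i=Y^\chi r_i$. Integrating along the count increment of an episode gives
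$$
Y(t_{m+1})-Y(t_m)\ge Y(t_m)^\chi\rho_mG_m .
$$
Hölder's inequality, applied to $Y^{1-\chi}=\sum_i\omega_ir_i^{1-1/\chi}$, gives
$$
Y^\chi\langle r,\omega\rangle\ge\Big(\sum_i\omega_i\Big)^{-1/(\chi-1)}\ge t^{-1/(\chi-1)} .
$$

Put $X_i=T_i/\omega_i$. Keeping one term in $Y$ shows that $X_i\ge\omega_i^{1/(\chi-1)}Y$. If $\omega_i<1/t$, we use $X_i\ge t$ instead. Combining these facts with (13), at every episode boundary $u$,
$$
\min_iX_i(u)\ge\min\Big\{t,\ (1-\vartheta)\sum_{t_m<u}\frac{G_m}{\Phi_m}\Big\},\qquad\vartheta=4\eta n^2+\frac{2\log t}{\chi-1}\le\frac12 . \tag{15}
$$

**Removing the estimation error.** First use $\Phi_m\le2n^3$ in (15), together with (14). This gives $X_i(u)\ge u/(8n^3)$ for $u\ge2(t_0+E)$. At such times, (1) implies
$$
\omega_i-c_i^2\le4\widetilde c_ie_i\le Q/\sqrt{X_i}\le Q/\sqrt u .
$$
By (12) and $V^\star\ge1$, we get $\Phi_m\le(V^\star)^2(1+Q/\sqrt{t_m})$ whenever $t_m\ge2(t_0+E)$.

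The sequence $1/\Phi_m$ is nondecreasing and at most $(V^\star)^{-2}$. Summation by parts with (14) therefore yields
$$
\sum_{t_m<u}\frac{G_m}{\Phi_m}\ge\sum_{t_m<u}\frac{\tau_m}{\Phi_m}-\frac E{(V^\star)^2}\ge\frac{u-4(t_0+E)-Q\sqrt t}{(V^\star)^2}.
$$
Finally, $V(\widehat{\mathbf d}(u))^2\le u/\min_iX_i(u)$. Substituting the last display into (15), and using $u\ge t/2$ at checkpoints, proves the theorem. ∎
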